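# SHARP BOUNDS FOR KENDALL'S TAU WITH RESTRICTED POSITIONS

Claude

*Autonomous unpublished manuscript*

Kendall's distance $K$ between two permutations of $n$ letters counts their discordant pairs. It is also the least number of adjacent transpositions leading from one to the other. If every intermediate permutation must respect a zero-one restriction matrix, the second description gives a different distance $d$. We find the largest finite value of $d$ for every $n$ and $K$. It is $(K^2+3)/4$ for odd $K\le 2n-3$, its overall maximum is $n^2-3n+3$, and it is attained by two-sided truncation. For distinct permutations under monotone restrictions, $d\le(3K-1)/2$, with equality for infinitely many $K$. In the extremal two-sided example, the two versions of Kendall's tau have correlation tending to $-1$ under the permutation distribution. The upper bounds come from an exact formula for $d$, computable in $O(n^3)$ steps.

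*AMS subject classifications:* 05A05, 62G10, 60J10.

*Keywords and phrases:* Restricted positions, Kendall's tau, adjacent transpositions, truncated data, mixing time.

## 1 Introduction

Diaconis, Graham and Holmes (2001) showed how tests of independence for truncated data lead to permutations with restricted positions. For a zero-one matrix $A$ of dimension $n$, the admissible permutations are

$$S_A=\{\pi: A_{i\pi(i)}=1 \text{ for all } i\}.$$

Here $\pi(i)$ is the label, or rank of the $y$-value, paired with observation $i$. Under two-sided truncation the ones in each row form an interval and the diagonal consists of ones. Call such a matrix an *interval matrix*. A matrix is *monotone* if its rows are intervals that can be listed with both endpoints nondecreasing.

Kendall's tau has two classical descriptions. The first is the count

$$K(\pi,\sigma)=\#\{i<i' : (\pi(i)-\pi(i'))(\sigma(i)-\sigma(i'))<0\}.$$

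For the second, let $G_A$ be the graph on $S_A$ in which a *move* exchanges two labels $j$ and $j+1$. Let $d(\pi,\sigma)$ be the distance in $G_A$. Without restrictions, $d=K$.

Diaconis, Graham and Holmes proved that $G_A$ is connected for monotone $A$ (their Lemma 3.4) and that it can be disconnected for interval matrices. They also observed, with a $4\times4$ monotone matrix, that $d$ can exceed $K$ (their Remark 3.7). This paper determines how large the discrepancy can be. For $1\le K\le\binom n2$, the largest finite distance over all zero-one matrices is

$$(1.1)\qquad K+\min\{\mu(\mu-1),\ n(n-1)-2K\},\qquad \mu=\lfloor (K-1)/2\rfloor .$$

Section 2 reviews earlier work and introduces the extremal interval matrices. Section 3 gives an exact formula for $d$ and uses it to prove (1.1). It also shows that $3/2$ is the best constant in $d\le CK$ for monotone matrices, and that finite distances are at most $3n^2$ for any tree of transpositions.

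Section 4 returns to testing. In the extremal example the two versions of tau are almost perfectly negatively correlated. The walk by all transpositions mixes there in $O(n^2\log n)$ steps, while every chain for the uniform distribution that moves labels by at most $r\le n-2$ needs $2^{n-r-4}$ steps.

## 2 Adjacent transpositions

### 2.1 Earlier work

Most work on $S_A$ allows all transpositions. Dyer, Jerrum and Müller (2017) showed that chordal bipartite graphs form the largest hereditary class connected by these moves, with diameter at most $n$. They also proved polynomial mixing for monotone matrices. Matthews (2008) and Blumberg (2012) found interval matrices on which this walk is exponentially slow. For arbitrary $A$, Bonamy et al. (2019) showed that deciding reachability is PSPACE-complete.

The closest work is by Ito et al. (2023). They allow exchanges only along the edges of a given graph, and decide reachability in polynomial time when that graph is a tree. This settles whether $d$ is finite, so no novelty is claimed for the criterion in Corollary 3.1. The new results concern the number of moves. For general $A$ we know of no earlier polynomial bound on it, even for adjacent transpositions. Comin et al. (2016) study a different problem, in which the forbidden intermediate permutations are listed explicitly.

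Two standard devices are used below. The choice of transposition in Lemma 3.1 is familiar from the study of total displacement; see Diaconis and Graham (1977) and Petersen and Tenner (2015). Assigning particles to distinct edges, as in Sections 3.3 and 3.4, is in the spirit of the dragon marriage theorem of Postnikov (2009).

### 2.2 Particles and windows

Renumbering the rows changes neither $d$ nor $K$, so take the first permutation to be the identity and call the second $w$. Think of row $x$ as a *particle* that starts at *site* $x$ and must finish at site $w(x)$. In a move, two particles on neighboring sites *cross*.

The *window* $I_x$ is the maximal run of ones in row $x$ containing column $x$. A particle cannot leave its window. We assume $w(x)\in I_x$ for all $x$, since otherwise $d=\infty$. An *arrangement* puts the particles on distinct sites, each within its window.

A pair $x<y$ is *concordant* if $w(x)<w(y)$. On any path from the identity to $w$, concordant pairs cross an even number of times and discordant pairs an odd number. Hence $d\equiv K \pmod 2$ when $d$ is finite, and

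$$(2.1)\qquad \text{length of the path}\ \ge\ K+2\,\#\{\text{concordant pairs that cross}\}.$$

### 2.3 The example of spiral matrices

Fix $0\le m\le n-2$. Name the sites $1,\dots,m+2$ from the outside in:

$$(v_{m+1},v_m,v_{m-1},v_{m-2},\dots,v_0)=(m+2,\ 1,\ m+1,\ 2,\dots).$$

Each $W_k=\{v_0,\dots,v_k\}$ is an interval. For $1\le k\le m$, the sites $v_k$ and $v_{k+1}$ lie on opposite sides of $W_{k-1}$.

Let $u_k$ be the particle starting at $v_{k-1}$. The *spiral matrix* $A(m,n)$ allows $u_k$ exactly the sites $W_k$, for $1\le k\le m$. Its other rows consist of ones. For example,

$$A(4,6)=\begin{pmatrix}1&1&1&1&1&1\\0&1&1&1&1&0\\0&0&1&1&0&0\\0&1&1&1&0&0\\1&1&1&1&1&0\\1&1&1&1&1&1\end{pmatrix}.$$

An outside particle can pass through the center only when the spiral has been completely reversed.

**Lemma 2.1** *Let $k\le m$, and consider a path from the identity for $A(m,n)$. If at some moment $v_0$ is held by a particle other than $u_1,\dots,u_k$, then every two of $u_1,\dots,u_k$ cross.*

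**Proof** At that moment $u_1$ must be at $v_1$. Inductively $u_j$ is at $v_j$ for $j\le k$, because the other sites of $W_j$ are taken.

Let $i<j\le k$. Initially $u_j$ is at the end $v_{j-1}$ of $W_{j-1}$. Now it is at $v_j$, beyond the other end. Since $u_i$ stays in $W_{j-1}$, their order has changed. ∎

In $A(4,6)$, exchanging particles 1 and 6 has $K=9$. By Lemma 2.1 and (2.1) it takes at least $9+2\binom42=21$ moves.

## 3 The restricted distance

### 3.1 An exact formula

One unit of slack in the target arrangement removes all detours.

**Lemma 3.1** *Let $\rho$ be an arrangement with $\rho(x)-1\in I_x$ for every particle $x$ except the one on the first site. Then $d(\tau,\rho)=K(\tau,\rho)$ for every arrangement $\tau$.*

**Proof** Suppose $\tau\neq\rho$. Call $x$ rising, settled or falling according as $\rho(x)-\tau(x)$ is positive, zero or negative. In $\tau$, the leftmost unsettled particle is rising and the rightmost is falling. So there are a rising $x$ at a site $s$ and a falling $y$ at a site $t>s$, with only settled particles between them. Then $\rho(x)\ge t$ and $\rho(y)\le s$, so both windows contain $[s,t]$.

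Move $x$ to $t$. The settled particles step left, which the hypothesis permits. Then move $y$ to $s$, which restores them. Each of these moves exchanges a pair whose order disagrees with $\rho$, and so lowers $K$ by one. Induction finishes the proof. ∎

We now build arrangements with slack. Let $B=[p,q]$ be an interval, possibly empty. A *left order* or *right order* of $B$ is a word listing the particles of $B$, defined recursively. The empty word is of both kinds. For nonempty $B$, choose $c\in[p,q]$.

- If $c-1\in I_q$, then $\alpha\,q\,\beta$ is a left order, for any left order $\alpha$ of $[p,c-1]$ and right order $\beta$ of $[c,q-1]$.
- If $c+1\in I_p$, then $\alpha\,p\,\beta$ is a right order, for any left order $\alpha$ of $[p+1,c]$ and right order $\beta$ of $[c+1,q]$.

Lay the word on the sites $p,\dots,q$. In a left order, the particle on site $s$ has $s-1$ and $s$ in its window. In a right order it has $s$ and $s+1$. This follows by induction: the first rule puts $q$ at $c$ and shifts $\beta$ one step right, and the second is its mirror image.

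The *cost* of a word is the number of concordant pairs that it reverses. Let $L(p,q)$ and $R(p,q)$ be the least costs of a left and a right order. They vanish on empty intervals, and with $\min\emptyset=\infty$,

$$L(p,q)=\min_{\substack{p\le c\le q\\ c-1\in I_q}}\Big[L(p,c-1)+R(c,q-1)+\#\{x\in[c,q-1]:w(x)<w(q)\}\Big],$$

$$R(p,q)=\min_{\substack{p\le c\le q\\ c+1\in I_p}}\Big[L(p+1,c)+R(c+1,q)+\#\{x\in[p+1,c]:w(x)>w(p)\}\Big].$$

To show that these words give shortest paths, we shrink the windows. A *subsystem* $I'$ consists of intervals $I'_x=[a'_x,b'_x]\subseteq I_x$ containing $x$ and $w(x)$. We use the following terms.

- A nonempty interval $J$ is *closed* for $I'$ if $I'_x\subseteq J$ for all $x\in J$.
- It is *spanned* if, for some $x$, the sites $x$ and $w(x)$ lie on opposite sides of $J$.
- A *barrier* is a closed, spanned interval.
- A concordant pair $x<y$ is *bad* for $I'$ if $a'_x>a'_y$ or $b'_x>b'_y$.

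Finally, $B=[p,q]$ *drains left* if every nonempty $[s,t]\subseteq B$ contains an $x$ for which either $s-1\in I'_x$, or $t<q$ and $t+1\in I'_x$. *Draining right* is the mirror image.

**Lemma 3.2** *If $B$ drains left, it has a left order in which every reversed concordant pair is bad. The same holds with right in place of left.*

**Proof** We prove both statements by induction on $|B|$. The empty case is trivial, and by symmetry it suffices to treat a nonempty $B=[p,q]$ that drains left. Choose the largest $c\in[p,q]$ such that $[p,c-1]$ drains left. The value $c=p$ qualifies.

We claim that no $y\in[c,q-1]$ has $c-1\in I'_y$. Suppose one does, and take a nonempty $[s,t]\subseteq[p,y]$.

- If $t<y$, the draining condition on $[s,t]$ is the same in $[p,y]$ as in $B$.
- If $t=y$ and $s\ge c$, then $s-1\in I'_y$.
- If $t=y$ and $s<c$, then some $x\in[s,c-1]$ has $s-1\in I'_x$, because $[p,c-1]$ drains left.

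Thus $[p,y]$ drains left, contrary to the choice of $c$. This proves the claim.

The draining condition on $[c,q]$ now forces $c-1\in I'_q$. Hence $a'_q<c\le a'_x$ for all $x\in[c,q-1]$, and each concordant pair $(x,q)$ of this kind is bad. The claim and the draining condition for $B$ also show that $[c,q-1]$ drains right. Induction supplies $\alpha$ and $\beta$, and $\alpha\,q\,\beta$ is the required word. ∎

Cut $[1,n]$ after every $s$ for which $w([1,s])=[1,s]$. Call the resulting intervals the *blocks* of $w$.

**Theorem 3.1** *For any zero-one matrix, in the setting of Section 2.2,*

$$(3.1)\qquad \frac{d-K}{2}=\sum_{\text{blocks }[p,q]}L(p+1,q)=\min_{I'}\#\{\text{bad pairs for }I'\},$$

*where the minimum is over subsystems without a barrier, and the value $\infty$ is allowed. In particular, $d$ is computable in $O(n^3)$ arithmetic operations. On a shortest path, no pair crosses more than twice.*

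**Proof** We show that each expression in (3.1) is at most the next, and that the last is at most the first.

Suppose the sum is finite. In each block $[p,q]$, put $p$ on site $p$ and follow it by a cheapest left order of $[p+1,q]$. Call the result $\rho$. Lemma 3.1, applied within each block, gives

$$d\le K(\mathrm{id},\rho)+K(\rho,w).$$

A discordant pair contributes 1 to the right side. A concordant pair contributes 2 if $\rho$ reverses it and 0 otherwise. This is the first inequality.

Next let $I'$ have no barrier. Let $[p,q]$ be a block and take a nonempty $[s,t]\subseteq[p+1,q]$. There is no cut after $s-1$, so some $x\in[s,q]$ has $w(x)<s$. If $x\le t$, then $s-1\in I'_x$. Otherwise $t<q$ and $[s,t]$ is spanned, hence not closed. In both cases the draining condition holds. So $[p+1,q]$ drains left, and Lemma 3.2 gives the second inequality.

Finally, take any path from the identity to $w$, and let $I'_x$ be the set of sites visited by $x$. A closed interval is filled by its own particles throughout, so it is not spanned. Thus $I'$ has no barrier. If $x<y$ never cross, then $a'_x<a'_y$ and $b'_x<b'_y$. So every bad pair crosses, and (2.1) gives the last inequality.

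For a shortest path, equality must hold in (2.1). Discordant pairs then cross once and concordant pairs at most twice. The recurrences have $O(n^2)$ entries, each computable in $O(n)$ operations. ∎

**Corollary 3.1** *In the same setting, $d$ is finite if and only if the windows $I_x$ have no barrier. In particular, $G_A$ is connected for every spiral matrix.*

**Proof** No outside particle can enter a closed interval, so a barrier makes $d$ infinite. The converse follows from (3.1).

In $A(m,n)$, a closed interval containing $v_{k-1}$, with $1\le k\le m$, also contains $v_k$. Every closed interval therefore contains a particle with window $[1,n]$. So it equals $[1,n]$, which is not spanned. ∎

### 3.2 Two-sided restrictions

Call an interval *enclosed* if it is spanned and $w$ maps it to itself. By counting, particles pass such an interval in both directions.

If two enclosed intervals overlap or abut, their union is enclosed. Indeed, the union is invariant. A particle passing rightward over the interval with the smaller left endpoint starts outside the union, so it must finish beyond it. The maximal enclosed intervals are therefore disjoint and nonadjacent.

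Let $\nu$ be their total size. If $w$ is not the identity, then

$$(3.2)\qquad \nu\le n-2,\qquad 2\nu+1\le K.$$

The first bound holds because sites 1 and $n$ lie in no spanned interval. For the second we may assume $\nu>0$. For each maximal enclosed interval $M$, choose one particle passing it in each direction. These two lie in no enclosed interval. They are discordant with each other and with every particle of $M$. This exhibits at least $2\nu+1$ distinct discordant pairs.

Write $M^+$ for $M$ extended by one site at each end. The next lemma reduces upper bounds to a construction on each $M$.

**Lemma 3.3** *For each maximal enclosed $M$ and each $x\in M$, choose an interval $I'_x\subseteq I_x\cap M^+$ containing $x$ and $w(x)$. Suppose no subinterval of any $M$ is closed for these choices. Then $(d-K)/2$ is at most the number of bad pairs with both members in the same $M$.*

**Proof** For every other $x$, let $I'_x$ have endpoints $x$ and $w(x)$. A barrier would be enclosed, and so would lie in some $M$. Hence $I'$ has no barrier.

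Let $x<y$ be concordant and not in the same $M$. If neither is in an enclosed interval, the pair is plainly not bad. If $y\in M$, then $x$ and $w(x)$ lie to the left of $M$. So does all of $I'_x$, since maximal enclosed intervals are nonadjacent. Thus $b'_x\le\min M-1\le a'_y$, and the pair is not bad. The case $x\in M$ is symmetric. Now apply (3.1). ∎

**Theorem 3.2** *Let $n\ge2$, $1\le K\le\binom n2$ and $\mu=\lfloor(K-1)/2\rfloor$. Over all zero-one matrices of dimension $n$ and all admissible pairs at Kendall distance $K$, the largest finite value of $d$ is*

$$\begin{cases}K+\mu(\mu-1)&\text{if }K\le 2n-3,\\[2pt] n(n-1)-K&\text{if }K\ge 2n-3.\end{cases}$$

*It is attained by an interval matrix for which $G_A$ is connected. In particular, the largest possible diameter of a component of $G_A$ is $n^2-3n+3$.*

**Proof** Suppose $d$ is finite. There are $\binom n2-K$ concordant pairs, so (3.1) gives $d\le n(n-1)-K$.

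In Lemma 3.3 take $I'_x=I_x\cap M^+$. A subinterval of $M$ that is closed for these intervals is closed for the original windows. It would be a barrier, contrary to Corollary 3.1. Hence, by (3.2),

$$\frac{d-K}2\le\sum_M\binom{|M|}2\le\binom\nu2\le\binom\mu2 .$$

For the lower bounds we use spiral matrices, whose graphs are connected. There are two cases.

*Case 1: $K\le2n-3$.* Take $A(m,n)$ with $m=\mu$. If $K=2m+1$, let $w$ exchange 1 and $m+2$. If $K=2m+2$, then $m+3\le n$, and we take

$$w(1)=m+3,\qquad w(m+2)=1,\qquad w(m+3)=m+2,$$

with all other points fixed. In each case $w$ is admissible, has $K$ inversions, and fixes $u_1,\dots,u_m$. Particle 1 must visit $v_0$. Lemma 2.1 and (2.1) give $d\ge K+m(m-1)$.

*Case 2: $K>2n-3$.* Take $m=n-2$, and write $K=2n-3+t$ with $1\le t\le\binom m2$. Consider the submatrix on rows and columns $[2,n-1]$. It is a reflected copy of $A(m-2,m)$, so its graph is connected.

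This submatrix admits the reversal $x\mapsto n+1-x$, because that map sends each $v_{k-1}$ into $W_k$. Along a path from the identity to the reversal, the number of inversions takes every value from 0 to $\binom m2$. Choose a permutation on the path with $t$ inversions, and extend it by $w(1)=n$ and $w(n)=1$.

Then $w$ has $K$ inversions, and all its concordant pairs lie among $u_1,\dots,u_m$. By Lemma 2.1 they all cross. Thus $d\ge K+2(\binom n2-K)$.

The two expressions in the theorem agree at $K=2n-3$, where the maximum $n^2-3n+3$ occurs. ∎

### 3.3 Monotone restrictions

For one-sided restrictions, with windows $[a_x,n]$, the mirror image of Lemma 3.1 applies to every $\rho$. So $d=K$. Monotone matrices lie between this case and the quadratic growth of Theorem 3.2.

**Theorem 3.3** *If $A$ is monotone, any two distinct admissible permutations satisfy*

$$d\le\min\Big\{\frac{3K-1}{2},\ K+n-2\Big\}.$$

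*For every even $n\ge4$, there are a monotone matrix and a pair with $K=2n-3$ attaining both bounds.*

**Proof** Let $M=[s,t]$ be a maximal enclosed interval. A particle passing $M$ has a window containing $M^+$. In a monotone matrix, no window lies strictly inside another at both ends. So each $x\in M$ has $s-1$ or $t+1$ in its window.

By symmetry, suppose that $P=\{x\in M:s-1\in I_x\}$ contains at least half of $M$. Put $Q=M\setminus P$. Define $e(x)=x$ for $x\in Q$. For $x\in P$, let $e(x)$ be the largest element of $P\cup\{s-1\}$ below $x$. The map $e$ is injective, and $e(x),e(x)+1\in I_x\cap M^+$.

Let $I'_x$ be the smallest interval containing $x$, $w(x)$, $e(x)$ and $e(x)+1$. A closed $J\subseteq M$ would contain $|J|$ distinct pairs of neighboring sites, which is impossible.

A concordant pair $x<y$ in $M$ can be bad only if $e(x)>e(y)$. This requires that $x\in Q$ and that $y$ be the first element of $P$ after $x$. So $M$ contains at most $|Q|\le|M|/2$ bad pairs. Lemma 3.3 gives $d\le K+\nu$, and (3.2) gives both bounds.

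For sharpness let $n=2k+2$, and take the monotone matrix with

$$I_1=I_n=[1,n],\qquad I_x=[x,n]\ \ (2\le x\le k+1),\qquad I_y=[1,y]\ \ (k+2\le y\le n-1).$$

Let $w$ exchange 1 and $n$, so that $K=4k+1$. Call the other particles *middle* particles, and fix a path to $w$.

Suppose that some $x\in[2,k+1]$ crosses no middle particle starting to its right, and that some $y\in[k+2,n-1]$ crosses none starting to its left. Then $x$ always has at least $x-1$ particles on its left, of which at most $x-2$ are middle particles. So one of the particles $1,n$ is always left of $x$. Likewise one is always right of $y$. Since $x$ stays left of $y$, particles 1 and $n$ can never cross. This is a contradiction.

Hence either every such $x$ crosses a larger middle particle, or every such $y$ crosses a smaller one. In both cases $k$ distinct concordant pairs cross. By (2.1), $d\ge 6k+1$, which equals both bounds. ∎

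**Remark 3.1** For $k=1$ this is, up to row order, the matrix in Remark 3.7 of Diaconis, Graham and Holmes (2001). The distances printed there are 5 and 6, which parity rules out. With their row order and the present conventions, the pair $3142$, $3412$ has $K=5$ and $d=7$.

### 3.4 Other sets of transpositions

Minimal generating sets of transpositions correspond to trees on the labels. No tree gives a larger order of growth than the spiral gives for the path.

**Theorem 3.4** *Let $A$ be any zero-one matrix of dimension $n$, and let $T$ be a tree on the labels. If two permutations are joined within $S_A$ by transpositions along edges of $T$, then at most $3n^2$ such transpositions suffice.*

**Proof** Fix a joining path, and now let the window $I_x$ be the subtree visited by particle $x$. Deleting unused edges splits the problem into independent parts. So assume that every edge is used and $n\ge2$. Then

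$$(3.3)\qquad \Big|\bigcup_{x\in Y}I_x\Big|>|Y|\quad\text{for every nonempty proper set } Y\text{ of particles},$$

because some member of $Y$ leaves the set of starting sites of $Y$.

*Step 1: creating slack.* Given an arrangement, draw an arrow from each site to every site in its occupant's window. By (3.3), every site leads to every other along arrows.

Let $C$ be a subtree all of whose sites lead to $r\in C$ within $C$. We claim that at most $\binom{|C|-1}2$ moves inside $C\setminus\{r\}$ reach an arrangement in which each particle there has the next site toward $r$ in its window.

Let $D$ be a component of $C\setminus\{r\}$, and let $v\in D$ be adjacent to $r$. A route from $D$ to $r$ first leaves $D$ from a site whose occupant can reach $r$, and hence also $v$. So all of $D$ leads to $v$ within $D$. Similarly, $v$ leads within $D$ to a site $s$ whose occupant can reach $r$.

Apply the claim inductively to $D$ and $s$. Then walk the occupant of $s$ to $v$. Each displaced particle has its former site as the next site toward $r$, and for the others the directions toward $s$ and $r$ agree. This uses at most $\binom{|D|-1}2+|D|-1=\binom{|D|}2$ moves. Summing over $D$ proves the claim.

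Fix a particle $z$. Apply the claim to each of the two given arrangements, with $C=T$ and $r$ the site of $z$. Each becomes a *frame*: one particle is *spare*, and every other particle holds a distinct edge of its window, sitting at the end farther from the spare. In both frames the spare is $z$.

*Step 2: joining the frames.* The spare can walk anywhere in its window without changing who holds which edge. It can also *take* an edge of its window. It walks to one end and becomes the holder, and the former holder becomes the spare. Taking an edge costs fewer than $n$ moves.

Partition the particles other than $z$ into cycles $(x_1,\dots,x_k)$, $k\ge1$, in which the final edge of each member is the initial edge of the next. Starting with $y=z$, run the following recursive procedure. While the window of the spare $y$ contains the initial edge of a member $x_1$ of an unvisited cycle:

1. Mark that cycle visited and let $y$ take the edge.
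2. For $i=1,\dots,k$, run the procedure for the spare $x_i$, and then let $x_i$ take its final edge.

The last of these operations makes $y$ the spare again. A cycle of length $k$ accounts for $k+1\le2k$ takings.

Let $Y$ consist of $z$ and the members of visited cycles. Their windows have a connected union, and each of its edges is the initial edge of a member of $Y\setminus\{z\}$. The union therefore has at most $|Y|$ sites. By (3.3), every cycle is visited.

A last walk by $z$ reaches the second frame. The total number of moves is at most $2\binom{n-1}2+2(n-1)n+n\le3n^2$. ∎

**Remark 3.2** The algorithm of Theorem 3.1 has no polynomial-time analogue for all trees unless P = NP. Aichholzer et al. (2022) showed that the shortest-sequence problem on trees is NP-hard even without restrictions.

## 4 An application to permutation tests

Let $A_n=A(n-2,n)$, with $n\ge4$. This is the restriction matrix of the data $(x_i,y_i)=(i,i)$ when the truncation intervals are the windows. The definition of $u_k$ extends to all $k\le n$, with $u_{n-1}=1$ and $u_n=n$. Particle $u_k$ has window $W_k$ for $k\le n-1$.

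Place $u_1,u_2,\dots$ in turn. The first $k-1$ of them leave exactly one site $h_{k-1}$ of $W_{k-1}$ empty. Put $\varepsilon_k=0$ if $u_k$ takes $h_{k-1}$, in which case $h_k=v_k$. Put $\varepsilon_k=1$ if it takes $v_k$, in which case $h_k=h_{k-1}$. This identifies $S_{A_n}$ with $\{0,1\}^{n-1}$. Under the permutation distribution, which is uniform on $S_{A_n}$, the bits are independent and fair.

**Theorem 4.1** *Let $\pi$ be uniform on $S_{A_n}$. Then*

$$\operatorname{Corr}\big(d(\mathrm{id},\pi),\,K(\mathrm{id},\pi)\big)=-1+O(1/n).$$

**Proof** Write $d$ and $K$ for the two statistics, and put $Z=n(n-1)-K-d$. By Corollary 3.1 and Theorem 3.2, $Z\ge0$.

Let $\ell$ be the largest index with $\varepsilon_\ell=1$, or 0 if there is none. If $\ell\ge2$, then $u_\ell$ travels from $v_{\ell-1}$ to $v_\ell$ and must visit $v_0$. By Lemma 2.1, every pair among $u_1,\dots,u_{\ell-1}$ crosses. Each such pair contributes at least 2 to $K+d$. Therefore

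$$Z\le n(n-1)-(\ell-1)(\ell-2)\le 2n(n-\ell+1).$$

The final bound is trivial when $\ell\le1$. Since $\Pr\{n-1-\ell\ge j\}\le2^{-j}$, it follows that $\operatorname{Var}Z=O(n^2)$.

To bound $\operatorname{Var}K$ from below, let $S$ be the set of even $k\in[2,n-2]$ with $\varepsilon_{k-1}=\varepsilon_{k+1}=0$. Condition on the odd bits, which determine $S$, and on the even bits outside $S$.

For $k\in S$, the particles $u_1,\dots,u_{k-1}$ fill $W_{k-2}$. The particles $u_k,u_{k+1}$ occupy the two sites bordering it. They are on their starting sites if $\varepsilon_k=0$ and are exchanged if $\varepsilon_k=1$. No other particle is affected by $\varepsilon_k$. So, conditionally,

$$K=\text{constant}+\sum_{k\in S}(2k-1)\varepsilon_k .$$

Each even $k\in[2,n-2]$ lies in $S$ with probability $1/4$. Hence, for some $c>0$,

$$\operatorname{Var}K\ge\frac1{16}\sum_{\substack{2\le k\le n-2\\ k\text{ even}}}(2k-1)^2\ge cn^3 .$$

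Finally $d=n(n-1)-K-Z$. For large $n$ its correlation with $K$ is therefore at most $-\sqrt{1-\operatorname{Var}Z/\operatorname{Var}K}=-1+O(1/n)$. ∎

Thus in this example, many discordant pairs go with few admissible moves. The same matrices show that local moves are a poor way to calibrate a test, even though they connect $S_{A_n}$. Below, the mixing time is the least number of steps after which the total variation distance to uniform is at most $1/4$ from every start.

**Proposition 4.1** *On $S_{A_n}$ the following hold.*

*(a) The chain that proposes a uniform transposition of labels, and accepts it when admissible, has mixing time at most $\lceil\frac{n^2}4\log(4n)\rceil$.*

*(b) Let $1\le r\le n-2$. Any Markov chain with uniform stationary distribution that changes $\pi(1)$ by at most $r$ in each step has mixing time at least $2^{\,n-r-4}$.*

**Proof** (a) For $k<l$, exchanging $u_k$ and $u_l$ is admissible exactly when $u_l$ is at $h_k$. This flips $\varepsilon_k$ and no other bit. So one step of the chain amounts to choosing a uniform bit and resampling it, with probability $4/n$, and otherwise doing nothing. After $t$ steps, the chance that some bit has not been resampled is at most $ne^{-4t/n^2}$. This bounds the total variation distance.

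(b) The description by bits gives

$$\Pr\{\pi(1)=1\}=\tfrac14,\qquad \Pr\{\pi(1)=n\}=\tfrac12,\qquad \Pr\{\pi(1)\in W_{r-1}\}=2^{r-n}.$$

The last event says that $\varepsilon_r=\dots=\varepsilon_{n-2}=1$ and $\varepsilon_{n-1}=0$. The set $W_{r-1}$ consists of $r$ consecutive sites in $[2,n-1]$, so $\pi(1)$ must enter it on the way from 1 to $n$.

Start the chain uniformly on $\{\pi(1)=1\}$. At all times its law is at most four times the uniform law. Thus $\Pr\{\pi_t(1)=n\}\le4t\,2^{r-n}$. A total variation distance of at most $1/4$ requires this probability to be at least $1/4$, so $t\ge2^{n-r-4}$. By convexity, some fixed start is at least as slow. ∎

**Remark 4.1** Reordering its columns makes $A_n$ one-sided, so the chain in (a) is among those analyzed by Hanlon (1996). Part (b) shows that its speed depends on its longest transpositions. Taking $r=n-\lceil\log^2 n\rceil$ removes only $O(\log^4 n)$ of the $\binom n2$ transpositions. The chain remains irreducible, and its mixing time becomes superpolynomial.
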